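\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{propo}{Proposition}
\newtheorem{thm}[propo]{Theorem}
\newtheorem{coro}[propo]{Corollary}
\newtheorem{lemma}{Lemma}

\def\E{\mathbb E}
\def\prob{\mathbb P}
\def\ind{\mathbb I}
\def\Poi{{\rm Poi}}
\def\TV{{\rm TV}}
\def\cF{{\cal F}}
\def\cM{{\cal M}}
\def\cR{{\cal R}}
\def\eps{\varepsilon}

\begin{document}
\title{Minimax Rates of Estimating Approximate Differential Privacy\\ under Adaptive Composition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Liu and Oh showed that the parameter $\delta$ of a mechanism with $S$ outputs can be estimated from $n$ samples with mean squared error of order $e^\eps S/(n\ln n)$. Their theorem concerns one run, one pair of databases, one value of $\eps$, and $n$ at most polynomial in $S$. We determine the minimax rate for $k$ runs, where in each run an analyst adaptively chooses one of $J$ pairs of output distributions. Given $m$ and $n$ single-run samples from the two sides of each pair, the rate is
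\[
1\wedge k\Big(\frac1m+\frac{e^\eps}{n}\Big)\Big(\ln(2J)+\frac{S}{\ln(2+S/\ln(2J))}\Big)
\]
up to universal constants, whenever $S\ge3$ and $\ln(m+n)\le S^{0.99}$. One estimator attains it for all $k$ and $\eps$ at once. The main step is to learn a pair of distributions in a Hellinger version of Le Cam's distance, with a factor $\ln S$ fewer samples than are needed to learn the distributions themselves.
\end{abstract}

\section{Introduction}

The privacy guarantee of a deployed system usually concerns many runs of its mechanisms, on queries chosen after earlier answers have been seen. When the output distributions are known, this guarantee can be computed. An auditor who does not trust the description of a mechanism has only samples of its output.

Liu and Oh \cite{LO19} posed the audit of a single run as a property estimation problem, and showed that the best estimator saves a logarithmic factor in sample size over the plug-in estimator. We show that the same saving holds for every adaptive composition, and we find the exact order of the cost of the number of runs and of the analyst's freedom of choice.

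\bigskip\noindent{\bf Problem formulation.}
For distributions $P=(p_i)$ and $Q=(q_i)$ and for $\eps\ge0$, let
\[
d_\eps(P\|Q)=\sum_i[p_i-e^\eps q_i]^+=\max_E\{P(E)-e^\eps Q(E)\}.
\]
Let $\cF=((P_j,Q_j))_{j\le J}$ be a family of pairs of distributions on $[S]$. Each pair holds the output distributions of one query on an ordered pair of neighboring databases. In each round $t\le k$, an analyst $A$ chooses an index $j_t$ as a function of the earlier outputs $y_1,\dots,y_{t-1}$. The two possible laws of the transcript are $P^A(y)=\prod_tP_{j_t}(y_t)$ and $Q^A(y)=\prod_tQ_{j_t}(y_t)$. The quantity to be estimated is
\[
\delta_k(\eps;\cF)=\max_A\, d_\eps(P^A\|Q^A).
\]
Randomizing the analyst does not increase it. It is the least $\delta$ for which the family satisfies the $(\eps,\delta)$ inequality under $k$-fold adaptive composition \cite{DRV10}.

As in \cite{LO19}, sample sizes are Poisson. For each $j$ we observe $\Poi(m)$ samples from $P_j$ and $\Poi(n)$ samples from $Q_j$, all independent, where $m,n\ge1$. The minimax risk is
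\[
\cR=\inf_{\hat\delta}\sup_{\cF}\E\,|\hat\delta-\delta_k(\eps;\cF)|^2 .
\]
The main theorem of \cite{LO19} (Theorem 7 there) treats $k=J=1$ and $m=n$. It gives $\cR\lesssim e^\eps S/(n\ln n)$ when $\ln n\le C\ln S$, with an estimator tuned to $\eps$.

\bigskip\noindent{\bf Contributions.}
Put $\Psi(S,x)=S/\ln(2+S/x)$. For $S\ge3$ and $\ln(m+n)\le S^{0.99}$, and for all $k$, $J$ and $\eps$, we prove
\begin{equation}\label{eq:main}
\cR\;\asymp\;1\wedge k\Big(\frac1m+\frac{e^\eps}{n}\Big)\Big(\ln(2J)+\Psi\big(S,\ln(2J)\big)\Big).
\end{equation}
This recovers the rate of Liu and Oh and strengthens their theorem in three ways.

First, the logarithmic saving survives composition. For $J=1$ and $m=n$ the rate is $1\wedge ke^\eps S/(n\ln S)$. Applying \cite{LO19} to the composed mechanism would replace $S$ by $S^k$. Adding up the errors of the single runs would give a factor $k^2$.

Second, the saving survives the maximum over queries, databases and analysts. Up to $\exp(S^{0.99})$ pairs can be audited with the same order of samples per pair as a single one. Formula \eqref{eq:main} also describes how the saving disappears as $\ln J$ approaches $S$.

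Third, one estimator is accurate for all $k$ and $\eps$ simultaneously, with constants that depend on neither. The sample sizes may be unequal and almost exponential in $S$.

All three follow from a result about one pair (Theorem~\ref{thm:lecam}). We construct $(\hat P,\hat Q)$ such that each of $(P,Q)$ and $(\hat P,\hat Q)$ can be post-processed into the other up to squared Hellinger error $O(S/(n\ln S))$, when $m=n$. Post-processing cannot increase $\delta_k$, and squared Hellinger errors add over rounds. So $(\hat P,\hat Q)$ can be used in place of the true pair.

\bigskip\noindent{\bf Related work.}
Black-box tests of differential privacy were studied in \cite{DWW18,GM18}, and estimators of the privacy profile and of the trade-off function in \cite{KM24,ADD25}. The rate of \cite{LO19} extends the results of \cite{VV11,JHW18} on total variation distance. We know of no published minimax rate for adaptive composition.

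The closest technique is the local moment matching of Han, Jiao and Weissman \cite{HJW18}, which learns one distribution up to a permutation in $\ell_1$ distance. From it we take the plan of locating each symbol with a pilot sample and then fitting unbiased estimates of local moments. Several populations are treated in \cite{RVZ17}, and bounds on transport distances by moments appear in \cite{KV17,RW19}. Learning up to a permutation loses its logarithmic saving once $n$ exceeds about $S^3$ \cite{HJW18}; see also \cite{Han21}. We pass this barrier by allowing arbitrary post-processing in place of permutations. This is the comparison of experiments of Blackwell and Le Cam \cite{Bla53,LeC64,Tor91}, which is also the basis of the composition theorems in \cite{KOV17,DRS22}.

Our lower bound uses two fuzzy hypotheses, as in \cite{LNS99,CL11,WY16}. It reduces to tolerant uniformity testing, which is analyzed for one distribution in \cite{CJKL22}. We prove the version for $J$ distributions that we need.

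\bigskip\noindent{\bf Notations.}
The set of distributions on $[S]=\{1,\dots,S\}$ is $\cM_S$, and $x\wedge y=\min\{x,y\}$. We write $H^2(P,P')=\sum_i(\sqrt{p_i}-\sqrt{p'_i})^2$. Unless stated otherwise, $c$, $C$ and the constants in $\lesssim,\gtrsim,\asymp$ are positive and universal.

\section{Estimating composed privacy guarantees from samples}

We begin with one pair in Section~\ref{sec:one} and turn to $\delta_k$ in Section~\ref{sec:comp}. Proofs are in Section~\ref{sec:proof}.

\subsection{Estimating $(P,Q)$ up to post-processing}\label{sec:one}

A \emph{list} is a finite sequence $v=(v_i)$ of vectors $v_i=(\lambda_i,\mu_i)\in[0,\infty)^2$. For lists with the same index set, and in particular for single vectors, put
\[
h(v,v')=\sum_i\Big\{\big(\sqrt{\lambda_i}-\sqrt{\lambda_i'}\big)^2+\big(\sqrt{\mu_i}-\sqrt{\mu_i'}\big)^2\Big\}.
\]
A Markov kernel $\Gamma$ acts by $(\Gamma v)_y=\sum_i\Gamma(y|i)v_i$. For arbitrary lists define
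\[
\Delta(v\to v')=\min_\Gamma h(\Gamma v,v'),\qquad
\Delta(v,v')=\max\{\Delta(v\to v'),\Delta(v'\to v)\}.
\]
The loss of an estimate $(\hat P,\hat Q)$, which may live on any finite alphabet, is
\[
\Delta_{m,n}=\Delta\big((mp_i,nq_i)_i,\;(m\hat p_y,n\hat q_y)_y\big).
\]
To \emph{normalize} a list means to divide each coordinate by its total, which gives a pair of distributions. A coordinate with total zero is replaced by any distribution.

\subsubsection{The plug-in estimator}

\begin{propo}\label{prop:plug}
The normalized list of counts satisfies $\prob\big(\Delta_{m,n}>C(S+x)\big)\le e^{-x}$ for all $P,Q\in\cM_S$ and $x\ge0$.
\end{propo}

\subsubsection{Achieving optimal sample complexity with moment matching}\label{sec:alg}

We sort the symbols into cells by size and likelihood ratio. In a cell with many symbols, moment matching saves a logarithmic factor. In the other cells we keep the raw counts. These counts are no more accurate than usual. However, their ratios are well spread, so noise changes their order only slightly. We will show that their whole error can be repaired by moving a few symbols at the two ends of the order and then post-processing.

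The estimator has an integer parameter $T\ge T_0$. Put
\[
\ell=\ln T,\qquad R=2\sqrt\ell,\qquad a_0=10^6R^2,\qquad K=\lfloor c_0\ell\rfloor,\qquad L=2K+2 .
\]
The universal constants $c_0$ and $T_0$ are fixed in Section~\ref{sec:pf-lecam}. They ensure $K\ge1$ and $L\le\ell$.

\medskip\noindent{\bf Algorithm 1.}
\begin{enumerate}
\item \emph{Pilot.} Split each sample by fair coin flips. This gives independent Poisson counts $Z_i^\circ=(X_i^\circ,Y_i^\circ)$ and $Z_i=(X_i,Y_i)$, both with mean $v_i=(\lambda_i,\mu_i)=(mp_i/2,nq_i/2)$. Cap the pilot counts $X_i^\circ,Y_i^\circ$ at $m+n$. Let $a_i$ and $b_i$ be the smallest of the \emph{levels} $a_0,2a_0,4a_0,\dots$ that exceed $X^\circ_i$ and $Y^\circ_i$, respectively. We describe the treatment of symbols with $a_i\le b_i$. The others are treated separately in the same way, with the two coordinates exchanged.

\item \emph{Groups.} For each level $b$, the symbols with $(a_i,b_i)=(a_0,b)$ form a \emph{boundary class}. For each level $a>a_0$, the symbols with $a_i=a$ form an \emph{interior class}. Cut each class, in the order of the labels, into groups of exactly $T$ symbols and fewer than $T$ leftover symbols.

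\item \emph{Cells.} A boundary group is a single cell, with $a=a_0$. It is a \emph{corner} cell if $b=a_0$ and an \emph{edge} cell otherwise. In an interior group, a cell consists of the symbols that have the same level $b_i=b$ and have $X_i^\circ/Y_i^\circ$ in the same interval $[\rho_0,\rho_0+R\sqrt a/b)$. These intervals are consecutive and start at $a/(2b)$, so $a/(2b)\le\rho_0\le2a/b$. A cell is \emph{dense} if it has at least $\sqrt T$ symbols. Each cell has affine coordinates
\[
u(\lambda,\mu)=\begin{cases}\dfrac{\lambda}{2a}&\text{corner or edge,}\\[2mm] \dfrac12+\dfrac{\lambda-\rho_0\mu}{20R\sqrt a}&\text{interior,}\end{cases}
\qquad
w(\lambda,\mu)=\begin{cases}\dfrac{\mu}{2b}&\text{corner,}\\[2mm] \dfrac{3\mu-b}{5b}&\text{otherwise.}\end{cases}
\]
Let $\Pi$ be the parallelogram on which $(u,w)\in[0,1]^2$.

\item \emph{Moment matching.} In a dense cell with $t$ symbols, split each $Z_i$ uniformly at random into $L$ parts $Z_i^{(1)},\dots,Z_i^{(L)}$. For $0\le r,s\le K+1$ compute
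\[
\hat M_{rs}=\frac1t\sum_{i\in\text{cell}}\;\prod_{l=1}^{r}u\big(LZ_i^{(l)}\big)\prod_{l=r+1}^{r+s}w\big(LZ_i^{(l)}\big).
\]
Let $\hat\nu$ be a probability measure on $\Pi$ that minimizes $\max_{r,s}|\hat M_{rs}-\int u^rw^s\,d\hat\nu|$. By Carath\'eodory's theorem we can take it finitely supported. The list for the cell is $(\hat t\,\hat\nu(y)\,y)_{y\in{\rm supp}\,\hat\nu}$. Here $\hat t=t$ for a corner cell, and $\hat t=\sum_{i\in\text{cell}}Y_i\big/\int\mu\,d\hat\nu$ otherwise.

\item \emph{Safeguard.} For a group $G$, let $\tilde v_G$ be the concatenation of the lists of its dense cells and the vectors $Z_i$ of its other symbols. Let $Z_G=(Z_i)_{i\in G}$. Put $\hat v_G=\tilde v_G$ if $\Delta(\tilde v_G,Z_G)\le40T$, and $\hat v_G=Z_G$ otherwise.

\item \emph{Output.} Let $\hat v$ be the concatenation of all $\hat v_G$ and the vectors $Z_i$ of the leftover symbols. Normalize $\hat v$ to get $(\hat P,\hat Q)$.
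\end{enumerate}

Since $R\le\sqrt a/1000$, an interior cell satisfies
\begin{equation}\label{eq:Pi}
\Pi\subseteq[a/7,5a]\times[b/3,2b].
\end{equation}
In particular all output vectors are nonnegative.

\begin{thm}\label{thm:lecam}
For all $P,Q\in\cM_S$, $m,n\ge1$, $T\ge T_0$ and $x\ge0$, Algorithm 1 satisfies
\[
\prob\Big(\Delta_{m,n}>C\Big\{\frac{S}{\ln T}+T\ln(m+n)+Tx\Big\}\Big)\le2e^{-x}.
\]
\end{thm}

If $\ln(m+n)\le S^{0.99}$, taking $T$ to be a small power of $S$ gives $\E\Delta_{m,n}\lesssim S/\ln S$.

\subsubsection{Minimax lower bounds}

The order $S/\ln S$ is optimal, and it cannot be attained for all sample sizes.

\begin{propo}\label{prop:lecamlb}
Let $S\ge3$. Every estimator has $\sup_{P,Q}\E\Delta_{m,n}\gtrsim m\wedge n\wedge(S/\ln S)$. If $m=n\ge100^S$, every estimator has $\sup_{P,Q}\E\Delta_{m,n}\gtrsim S$.
\end{propo}

\subsection{Estimating $\delta_k(\eps;\cF)$ from samples}\label{sec:comp}

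\subsubsection{Estimator for $\delta_k(\eps;\cF)$}

Let $x_*=\ln(J(m+n))$. If $S/x_*\ge T_0^2$, apply Algorithm 1 to each pair with $T=\lceil\sqrt{S/x_*}\,\rceil$. Otherwise apply the plug-in estimator to each pair. Call the resulting family $\hat\cF$, and report $\delta_k(\eps;\hat\cF)$. The family $\hat\cF$ does not depend on $k$ or $\eps$. The next lemma connects the two estimation problems.

\begin{lemma}\label{lem:transfer}
Let $\hat\cF$ be any family of $J$ pairs. Suppose that, for every $j$, its $j$th pair has loss $\Delta_{m,n}\le\bar\Delta$ as an estimate of $(P_j,Q_j)$. Then for all $k\ge1$ and $\eps\ge0$,
\[
|\delta_k(\eps;\hat\cF)-\delta_k(\eps;\cF)|^2\le8k\Big(\frac1m+\frac{e^\eps}n\Big)\bar\Delta .
\]
\end{lemma}

\subsubsection{Upper bound and matching lower bound}

\begin{thm}\label{thm:ub}
For all $S,J,m,n\ge1$ and every family $\cF$,
\[
\E\Big[\sup_{k\ge1,\;\eps\ge0}\frac{|\delta_k(\eps;\hat\cF)-\delta_k(\eps;\cF)|^2}{k\,(1/m+e^\eps/n)}\Big]\;\lesssim\;\ln(2J)+\Psi\big(S,\ln(J(m+n))\big).
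\]
\end{thm}

The proof does not use independence between different pairs. When $m=n$, one sample per database can therefore be shared by all pairs that contain that database.

\begin{thm}\label{thm:lb}
For all $S\ge3$, all $J,k,m,n\ge1$ and all $\eps\ge0$,
\[
\cR\;\gtrsim\;1\wedge k\Big(\frac1m+\frac{e^\eps}{n}\Big)\Big(\ln(2J)+\Psi\big(S,\ln(2J)\big)\Big).
\]
\end{thm}

\begin{coro}\label{cor:main}
Fix $c\in(0,1)$ and $C>0$. If $S\ge3$ and $\ln(m+n)\le CS^{1-c}$, then \eqref{eq:main} holds with constants that depend only on $c$ and $C$.
\end{coro}

Indeed, $\Psi(S,\cdot)$ is increasing and $\Psi(S,2x)\lesssim\Psi(S,x)$. Also $x_*\le2\max\{\ln(2J),CS^{1-c}\}$, and $\Psi(S,CS^{1-c})\lesssim_{c,C}S/\ln S\lesssim\Psi(S,\ln(2J))$. The error never exceeds one, so the two theorems match. For $k=J=1$, $m=n$ and $\ln n\le C\ln S$, the corollary gives the theorem of \cite{LO19}.

\section{Proof}\label{sec:proof}

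\subsection{Auxiliary lemmas}

\subsubsection{A lemma on the Poisson distribution}

\begin{lemma}\label{lem:poi}
Let $X\sim\Poi(\lambda)$ and $D=|\sqrt X-\sqrt\lambda|$. Then $\prob(D>t)\le2e^{-t^2}$ for $t\ge0$. Hence $\E D^2\le2$ and $\E e^{D^2/2}\le3$.
\end{lemma}
\begin{proof}
We may assume $\lambda>0$. The Chernoff exponent of either tail at $x$ is $x\ln(x/\lambda)-x+\lambda$. It is at least $(\sqrt x-\sqrt\lambda)^2$, because $\ln\sqrt{\lambda/x}\le\sqrt{\lambda/x}-1$. The moment bounds follow by integration.
\end{proof}

\subsubsection{Lemmas on the comparison of lists}

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(a)] We have $\Delta\le h$ and $\Delta(tv,tv')=t\Delta(v,v')$ for $t\ge0$. The function $\Delta$ is subadditive under concatenation, and $\sqrt\Delta$ satisfies the triangle inequality.
\item[(b)] Splitting a vector into proportional pieces gives a list at distance zero. For finitely supported random vectors $V,V'$ on one probability space, the lists $(\prob(V=y)y)_y$ and $(\prob(V'=y)y)_y$ have $\Delta\le\E h(V,V')$.
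\item[(c)] The normalization of any list $\hat v$ has $\Delta_{m,n}\le4\Delta((mp_i,nq_i)_i,\hat v)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) For subadditivity use block-diagonal kernels. For the triangle inequality compose kernels and use $h(\Gamma v,\Gamma v')\le h(v,v')$, which follows from Cauchy--Schwarz. The other claims are immediate.

(b) Splitting and merging are both kernels. For the second claim, split both lists according to the joint law of $(V,V')$.

(c) For unit vectors $e,e'$ and $t\ge0$ we have $\|e-e'\|\le\|e-te'\|+|t-1|\le2\|e-te'\|$. Kernels preserve totals, so this applies to the vectors of square roots, in each coordinate and in each direction.
\end{proof}

The next lemma is Blackwell's theorem for two hypotheses, written for unnormalized measures.

\begin{lemma}[\cite{Bla53,Tor91}]\label{lem:blackwell}
Let $v,v'$ be lists whose totals are equal and lie in $(0,\infty)^2$. If $\sum_i[\lambda_i-\rho\mu_i]^+\ge\sum_y[\lambda'_y-\rho\mu'_y]^+$ for all $\rho\ge0$, then $v'=\Gamma v$ for some kernel $\Gamma$.
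\end{lemma}

We use it to repair many small errors by moving few vectors. Write $\|(z_1,z_2)\|_\rho=|z_1|+\sqrt{12\rho}\,|z_2|$, which is nondecreasing in $\rho$.

\begin{lemma}\label{lem:push}
Let $v,v'$ be lists of length $t$. Suppose that $\lambda_i'\ge a/4>0$ for all $i$, and that the ratios $\rho_i=\lambda'_i/\mu'_i$ satisfy $12\ge\rho_1\ge\dots\ge\rho_t$. Let $r\ge1$ be an integer and $0\le\sigma\le a/16$. If
\[
\|v_j-v_j'\|_{\rho_j}\le\sigma\quad\text{and}\quad\Big\|\sum_{i\le j}(v_i-v_i')\Big\|_{\rho_j}\le r\sigma\qquad\text{for all }j\le t,
\]
then $\Delta(v\to v')\lesssim r\sigma^2/a$.
\end{lemma}
\begin{proof}
Note that $\rho_j\le\sqrt{12\rho_j}$. So if $\|z\|_{\rho_j}\le a/4$, then $v_j'+z$ is nonnegative and
\begin{equation}\label{eq:cost}
h(v_j',v_j'+z)\le\frac{z_1^2+\rho_jz_2^2}{\lambda_j'}\le\frac4a\|z\|_{\rho_j}^2 .
\end{equation}
If $t\le2r$, this and $\Delta\le h$ prove the lemma. Let $t>2r$. For $j\ge r$, the vector $e_j=\sum_{r<i\le j}(v_i'-v_i)$ has $\|e_j\|_{\rho_j}\le2r\sigma$. Define
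\[
\bar v_i=\begin{cases}v_i'+(2\sigma,0),&i\le r,\\ v_i,&r<i\le t-r,\\ v_i'-(2\sigma,0)+e_{t-r}/r,&i>t-r.\end{cases}
\]
The lists $\bar v$ and $v'$ have the same total, and $\|\bar v_i-v_i'\|_{\rho_i}\le4\sigma\le a/4$ for all $i$. Only $2r$ vectors of $\bar v$ differ from those of $v$. By \eqref{eq:cost}, $\bar v$ is nonnegative and $h(v,\bar v)\lesssim r\sigma^2/a$.

Fix $\rho\ge0$, put $f(z)=z_1-\rho z_2$, and let $j$ be the number of indices with $\rho_i>\rho$. For $i\le j$ we have $|f(z)|\le\|z\|_{\rho_i}$. Using equality of the totals in the third case,
\[
\sum_{i\le j}f(\bar v_i-v_i')=\begin{cases}2\sigma j,&j\le r,\\ 2r\sigma-f(e_j),&r<j\le t-r,\\ (t-j)\big(2\sigma-f(e_{t-r})/r\big),&j>t-r.\end{cases}
\]
Each case is nonnegative. Therefore
\[
\sum_i[f(\bar v_i)]^+\ge\sum_{i\le j}f(\bar v_i)\ge\sum_{i\le j}f(v'_i)=\sum_i[f(v_i')]^+ .
\]
Lemma~\ref{lem:blackwell} gives $\Gamma$ with $\Gamma\bar v=v'$, and then $h(\Gamma v,v')\le h(v,\bar v)$.
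\end{proof}

\subsubsection{A lemma on moment matching}

On $[0,1]^2$ define a metric by $d((u,w),(u',w'))^2=(\sqrt u-\sqrt{u'})^2+(\sqrt w-\sqrt{w'})^2$.

\begin{lemma}\label{lem:moment}
Let $K\ge1$. If two probability measures on $[0,1]^2$ have integrals of $u^rw^s$ that differ by at most $\zeta$ for all $0\le r,s\le K$, then they have a coupling with $\E d^2\lesssim K^{-2}+C^K\zeta$.
\end{lemma}
\begin{proof}
The Jackson kernel \cite[Ch.~7]{DL93} is an even probability density $g(y)=\frac1{2\pi}\sum_{|r|\le K}g_r\cos(ry)$ on $[-\pi,\pi]$ with $\int y^2g(y)\,dy\lesssim K^{-2}$. Necessarily $|g_r|\le1$.

Write $u=\sin^2(\phi/2)$. Draw $\vartheta\sim g$, let $y=\pm(\phi+\vartheta)$ with a fair random sign, and put $\tilde u=\sin^2(y/2)$. Then $|\sqrt{\tilde u}-\sqrt u|\le|\vartheta|/2$. Given $u$, the density of $y$ on the circle is $\frac1{2\pi}\sum_{|r|\le K}g_r\cos(r\phi)\cos(ry)$. Here $\cos(r\phi)$ is the Chebyshev polynomial of degree $|r|$ at $1-2u$. Its coefficients in $u$ alternate in sign, so their absolute values sum to the value of that Chebyshev polynomial at $3$, which is at most $6^{|r|}$.

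Randomize $w$ independently in the same way. Each measure is coupled to its randomized version with $\E d^2\lesssim K^{-2}$. The two randomized versions are within $(2K+1)^236^K\zeta$ in total variation. Couple them maximally, glue the three couplings, and use $d^2\le2$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:plug}}

Let $Z$ be the list of counts and $v$ its mean. Lemma~\ref{lem:poi} gives $\E e^{h(v,Z)/2}\le9^S$. Apply Markov's inequality and Lemma~\ref{lem:basic}. \qed

\subsection{Proof of Theorem~\ref{thm:lecam}}\label{sec:pf-lecam}

Call symbol $i$ \emph{good} if $|\sqrt{X_i^\circ}-\sqrt{\lambda_i}|\le R$ and $|\sqrt{Y_i^\circ}-\sqrt{\mu_i}|\le R$. Capping only reduces these errors. So symbols are bad independently, each with probability at most $4T^{-4}$. A good symbol satisfies
\begin{equation}\label{eq:good}
|X_i^\circ-\lambda_i|\le3R\sqrt{a_i},\qquad\lambda_i\le2a_i,\qquad\lambda_i\ge a_i/3\ \text{ if }a_i>a_0,
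\end{equation}
and likewise for $Y_i^\circ,\mu_i,b_i$. We condition on the pilot, which fixes the groups and cells, and write $\E_\circ$ for the conditional expectation. The next two lemmas are proved below.

\begin{lemma}\label{lem:dense}
There is a universal $C_1\ge2$ such that the following holds whenever $K\ge1$ and $L\le\ell$. For a dense cell of $t$ good symbols, the true list and the list of Step 4 satisfy $\E_\circ\Delta\lesssim\ell\,(t/K^2+C_1^K\sqrt t)$.
\end{lemma}

\begin{lemma}\label{lem:sparse}
In an interior group of good symbols, let $G_0$ be the set of symbols outside the dense cells. With conditional probability at least $1-8T^{-3}$ we have $\Delta(v_{G_0},Z_{G_0})\lesssim\ell\sqrt T$.
\end{lemma}

Take $c_0=1/(8\ln C_1)<1/4$, and take $T_0$ so large that $K\ge1$ and $L\le\ell$. Then $C_1^K\le T^{1/8}$. A group has at most $\sqrt T$ dense cells, so their sizes satisfy $\sum\sqrt t\le T^{3/4}$. Put $D_G=\Delta(v_G,\tilde v_G)$. By subadditivity, a group of good symbols has
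\begin{equation}\label{eq:group}
\E_\circ[D_G\wedge100T]\lesssim T/\ell+\ell\,T^{7/8}+\ell\sqrt T+T^{-2}\lesssim T/\ell .
\end{equation}

Put $H_G=h(v_G,Z_G)$. For every group, good or not, we claim that
\begin{equation}\label{eq:safe}
\Delta(v_G,\hat v_G)\le(D_G\wedge100T)+10H_G\,\ind\{H_G>10T\}.
\end{equation}
If $\tilde v_G$ is kept, the left side is $D_G\le80T+2H_G$, and \eqref{eq:safe} follows. If it is replaced, the left side is at most $H_G$. In that case $H_G\le10T$ implies $\sqrt{D_G}\ge\sqrt{40T}-\sqrt{10T}=\sqrt{10T}$, so \eqref{eq:safe} holds again.

Let $H_0$ be the sum of $h(v_i,Z_i)$ over the leftover symbols. Because of the cap there are $O(\ln(m+n))$ nonempty classes, and hence $O(T\ln(m+n))$ leftover symbols. Define
\[
\Sigma_1=\sum_G\frac{D_G\wedge100T}{100T},\qquad
\Sigma_2=\frac14\Big(H_0+\sum_GH_G\,\ind\{H_G>10T\}\Big).
\]
Then $\Delta(v,\hat v)\le100T\Sigma_1+40\Sigma_2$. Given the pilot, the terms within each sum are independent.

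Let $N_{\rm bad}$ be the number of bad symbols. At most $N_{\rm bad}$ groups contain one. By \eqref{eq:group} and the inequality $e^y\le1+2y$ on $[0,1]$,
\[
\E e^{\Sigma_1}\le e^{CS/(T\ell)}\,\E e^{2N_{\rm bad}}\le e^{CS/(T\ell)}(1+4e^2T^{-4})^S\le e^{C'S/(T\ell)} .
\]
Lemma~\ref{lem:poi} gives $\E_\circ e^{H_G/2}\le9^T$, so $\E_\circ\exp(\frac14H_G\ind\{H_G>10T\})\le1+e^{-10T/4}9^T\le2$. Thus
\[
\E e^{\Sigma_2}\le\exp\big(S/T+CT\ln(m+n)\big).
\]
Markov's inequality for the two sums gives the stated bound for $\Delta(v,\hat v)$. Finally, Lemma~\ref{lem:basic}(c) applied to $2\hat v$ gives $\Delta_{m,n}\le8\Delta(v,\hat v)$. \qed

\subsubsection{Proof of Lemma~\ref{lem:dense}}

Every $v_i$ of the cell lies in $\Pi$. For corner and edge cells this is \eqref{eq:good}. For interior cells we also use $\rho_0\sqrt b\le2\sqrt a$, which gives
\[
|\lambda_i-\rho_0\mu_i|\le|X_i^\circ-\rho_0Y_i^\circ|+3R\sqrt a+3\rho_0R\sqrt b\le10R\sqrt a .
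\]
The variances of $u(Z_i)$ and $w(Z_i)$ are at most $1/\ell$. For the interior coordinate $u$ the variance is $(\lambda_i+\rho_0^2\mu_i)/(400R^2a)\le1/(40R^2)$, and in all other cases it is at most $1/a_0$.

The parts $Z_i^{(l)}$ are independent Poisson vectors with mean $v_i/L$. So $u(LZ_i^{(l)})$ has mean $u(v_i)\in[0,1]$ and variance at most $L/\ell\le1$, and the same holds for $w$. Let $\nu$ be the empirical measure of the $v_i$, and let $M_{rs}=\int u^rw^sd\nu$. Then $\hat M_{rs}$ is unbiased for $M_{rs}$ with variance at most $2^L/t$. Hence $\zeta=\max_{r,s}|\hat M_{rs}-M_{rs}|$ satisfies
\begin{equation}\label{eq:zeta}
\E_\circ\zeta\le(K+2)^22^{K+1}/\sqrt t .
\end{equation}
By the choice of $\hat\nu$, its moments are within $2\zeta$ of those of $\nu$ for $r,s\le K+1$. We carry the metric $d$ to $\Pi$ through $(u,w)$.

\medskip\noindent{\bf Case 1: a corner cell.}
Here $h=2a_0d^2\lesssim\ell d^2$ on $\Pi$. Lemmas~\ref{lem:moment} and~\ref{lem:basic}(b) give $\Delta\lesssim t\ell(K^{-2}+C^K\zeta)$. Now use \eqref{eq:zeta}.

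\medskip\noindent{\bf Case 2: an edge or interior cell.}
For $y=(\lambda,\mu)\in\Pi$ write $\rho(y)=\lambda/\mu$. We have $\mu=b(1+5w)/3$, $\rho\le15$, and
\begin{equation}\label{eq:lip}
\big|\sqrt{\rho(y)}-\sqrt{\rho(y')}\big|\lesssim\sqrt{\ell/b}\;d(y,y').
\end{equation}
For an edge cell, \eqref{eq:lip} follows from $\sqrt\rho=\sqrt{6a_0/b}\,\sqrt{u/(1+5w)}$. For an interior cell, $\rho=\rho_0+20R\sqrt a\,(u-\frac12)/\mu$ is $O(R\sqrt a/b)$-Lipschitz in $(u,w)$, and $\rho\ge a/(14b)$ by \eqref{eq:Pi}. This again gives \eqref{eq:lip}.

Let $\nu^*$ and $\hat\nu^*$ be the probability measures proportional to $\mu\,d\nu$ and $\mu\,d\hat\nu$. The moments of $\nu^*$ are $(M_{rs}+5M_{r,s+1})/(1+5M_{01})$, and similarly for $\hat\nu^*$. So they differ by $O(\zeta)$ for $r,s\le K$.

Let $\mu_\Sigma=\sum_i\mu_i\le2bt$ and $Y_\Sigma=\sum_iY_i$, with sums over the cell. Up to merging equal vectors, the true list and the estimated list are
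\[
\big(\mu_\Sigma\,\nu^*(y)\,(\rho(y),1)\big)_y\qquad\text{and}\qquad\big(Y_\Sigma\,\hat\nu^*(y)\,(\rho(y),1)\big)_y .
\]
Changing $Y_\Sigma$ to $\mu_\Sigma$ in the second list costs $h\le16(\sqrt{Y_\Sigma}-\sqrt{\mu_\Sigma})^2$, which has mean at most $32$. After this change, Lemmas~\ref{lem:moment} and~\ref{lem:basic}(b) and \eqref{eq:lip} give $\Delta\lesssim\mu_\Sigma(\ell/b)(K^{-2}+C^K\zeta)$. The triangle inequality and \eqref{eq:zeta} finish the proof. \qed

\subsubsection{Proof of Lemma~\ref{lem:sparse}}

Let $I_\rho=\{i\in G_0:\lambda_i/\mu_i>\rho\}$. Consider the singletons of $G_0$ and the nonempty sets $I_\rho$. There are at most $2T$ of them, and they are fixed given the pilot. Apply Lemma~\ref{lem:poi} with $t=R$ to the two total counts of each. With probability at least $1-8T^{-3}$, every such set $I$ satisfies
\begin{equation}\label{eq:sets}
\Big|\sum_{i\in I}(X_i-\lambda_i)\Big|\le3R\sqrt{a|I|},\qquad
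\Big|\sum_{i\in I}(Y_i-\mu_i)\Big|\le3R\sqrt{|I|\max_{i\in I}b_i}.
\end{equation}
We work on this event. By \eqref{eq:good} and \eqref{eq:sets}, the vectors $v_i$, $Z_i$ and $Z_i^\circ$ lie in $[a/4,3a]\times[b_i/4,3b_i]$. Their three ratios lie in $[a/(12b_i),12a/b_i]$. Since $a\le b_i$, these ratios are at most $12$ and differ from each other by $O(R\sqrt a/b_i)$.

Put $\sigma=39R\sqrt a\le a/16$. For a set $I$ as above, \eqref{eq:sets} gives
\begin{equation}\label{eq:norm}
\Big\|\sum_{i\in I}(Z_i-v_i)\Big\|_\rho\le\sigma\sqrt{|I|}\qquad\text{if }b_i\le12a/\rho\text{ for all }i\in I.
\end{equation}
The condition $b_i\le12a/\rho$ holds whenever the true or the empirical ratio of $i$ is at least $\rho$.

Take either $v_{G_0}$ or $Z_{G_0}$ as the target list in Lemma~\ref{lem:push}, and order $G_0$ by decreasing target ratio. The first hypothesis of that lemma is \eqref{eq:norm} for singletons. For the second, let $I$ consist of the first $j$ symbols and let $\rho=\rho_j$.

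If $i$ lies in the symmetric difference $I\triangle I_\rho$, then $\rho$ lies weakly between the true and the empirical ratio of $i$. Thus $a/(12\rho)\le b_i\le12a/\rho$, which leaves $O(1)$ levels. At each level the pilot ratio of $i$ is within $O(R\sqrt a/b_i)$ of $\rho$, which leaves $O(1)$ cells. None of these cells is dense, so $|I\triangle I_\rho|\lesssim\sqrt T$.

Applying \eqref{eq:norm} to $I_\rho$ and to each singleton of $I\triangle I_\rho$ gives $\|\sum_{i\in I}(Z_i-v_i)\|_\rho\le C\sigma\sqrt T$. So Lemma~\ref{lem:push} applies in both directions with $r=\lceil C\sqrt T\rceil$, and $\Delta\lesssim\sqrt T\sigma^2/a\lesssim\ell\sqrt T$. \qed

\subsection{Proof of Theorem~\ref{thm:ub}}

By Lemma~\ref{lem:transfer} it suffices to bound $\E\bar\Delta$, where $\bar\Delta$ is the largest of the $J$ losses. Suppose $S/x_*\ge T_0^2$. Theorem~\ref{thm:lecam}, a union bound and integration give
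\[
\E\bar\Delta\lesssim\frac S{\ln T}+Tx_*\lesssim\frac{S}{\ln(S/x_*)}+\frac{S}{\sqrt{S/x_*}}\lesssim\Psi(S,x_*).
\]
Otherwise Proposition~\ref{prop:plug} gives $\E\bar\Delta\lesssim S+\ln(2J)$, and in this case $S\lesssim\Psi(S,x_*)$. \qed

\subsubsection{Proof of Lemma~\ref{lem:transfer}}

Choose kernels $\Gamma_j$ such that $P_j'=\Gamma_jP_j$ and $Q_j'=\Gamma_jQ_j$ satisfy $H^2(P_j',\hat P_j)\le\bar\Delta/m$ and $H^2(Q'_j,\hat Q_j)\le\bar\Delta/n$. Call this family $\cF'$.

We first check that $\delta_k(\eps;\cF')\le\delta_k(\eps;\cF)$. Define $V_0(x,y)=[x-y]^+$ and
\[
V_t(x,y)=\max_j\sum_iV_{t-1}\big(xP_j(i),yQ_j(i)\big).
\]
Conditioning on the first round shows that $\delta_k(\eps;\cF)=V_k(1,e^\eps)$. Each $V_t$ is convex and positively homogeneous, so $\sum_yV_t((\Gamma z)_y)\le\sum_iV_t(z_i)$ for every list $z$ and kernel $\Gamma$. By induction, the functions $V_t$ for $\cF'$ are at most those for $\cF$.

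Now fix an analyst $A$. The Hellinger affinity of $P'_j$ and $\hat P_j$ is at least $[1-\bar\Delta/(2m)]^+$. Summing out the last output, then the one before it, and so on, shows that the affinity of $P'^A$ and $\hat P^A$ is at least the $k$th power of this number. Hence $H^2(P'^A,\hat P^A)\le k\bar\Delta/m$. Likewise $H^2(Q'^A,\hat Q^A)\le k\bar\Delta/n$.

For any pair of distributions,
\[
d_\eps(P\|Q)=\max_E\varphi\big(\sqrt{P(E)},\sqrt{e^\eps Q(E)}\big),\qquad\varphi(x,y)=[x^2-(y\wedge1)^2]^+ .
\]
The function $\varphi$ is $2$-Lipschitz in each variable on $[0,1]\times[0,\infty)$, and $|\sqrt{P(E)}-\sqrt{P'(E)}|\le H(P,P')$. Maximizing over $A$, we get
\[
\delta_k(\eps;\hat\cF)\le\delta_k(\eps;\cF)+2\sqrt{k\bar\Delta}\,\big(\sqrt{1/m}+\sqrt{e^\eps/n}\big).
\]
Exchange the roles of $\cF$ and $\hat\cF$, and square. \qed

\subsection{Proof of Theorem~\ref{thm:lb}}

We hide a testing problem in outputs of total probability about $1/k$. These outputs matter in $k$ runs, but the auditor rarely sees them. Let $U$ be uniform on $[s]$. For $W_1,\dots,W_J\in\cM_s$ put $\tau=\max_j\TV(W_j,U)$.

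\begin{lemma}\label{lem:test}
There is a universal $\kappa\in(0,1]$ with the following property. For all $s\ge2$, $J\ge1$ and $N>0$, with $x=\ln(2J)$, there is
\[
\eta\gtrsim1\wedge\sqrt{(x+\Psi(s,x))/N}
\]
such that every randomized test of $\tau\le\eta$ against $\tau\ge(1+\kappa)\eta$, based on $\Poi(N)$ samples from each $W_j$, has worst-case error probabilities that sum to at least $1/2$.
\end{lemma}

Fix a universal $\alpha\in(0,1/2]$ with $(1-\alpha)(1+\kappa)\ge1+\kappa/2$. By continuity there is $\beta\in(0,\alpha]$ with
\begin{equation}\label{eq:beta}
e^\eps\beta(1-\beta/k)^{k-1}=\alpha(1-\alpha/k)^{k-1}.
\end{equation}
Since $\beta\le\alpha$, this implies $e^\eps\beta\le\alpha$. Let $s=S-1$. If $m\le ne^{-\eps}$, put
\[
P_j=\Big(1-\frac\alpha k,\;\frac\alpha kW_j\Big),\qquad Q_j=\Big(1-\frac\beta k,\;\frac\beta kU\Big).
\]
Otherwise exchange $W_j$ and $U$ in these formulas. In both cases the data can be simulated from $\Poi(N)$ samples of each $W_j$, where $N=(m\wedge ne^{-\eps})/k$.

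Call the last $s$ symbols rare. For every analyst, the set of rounds with a rare output equals $I\subseteq[k]$ with probability $a_I=(\alpha/k)^{|I|}(1-\alpha/k)^{k-|I|}$ under $P^A$. Let $b_I$ be the same expression with $\beta$ in place of $\alpha$. The ratio $a_I/b_I$ is nondecreasing in $|I|$, and it equals $e^\eps$ at $|I|=1$ by \eqref{eq:beta}. So $e^\eps b_I\le a_I$ for nonempty $I$.

Given $I$, the rare outputs are independent and uniform under one of the two laws. Under the other law their distribution is within $|I|\tau$ of this in total variation, by coupling round by round. Hence the transcripts with rare set $I$ contribute between $[a_I-e^\eps b_I]^+$ and $[a_I-e^\eps b_I]^++a_I|I|\tau$ to $d_\eps(P^A\|Q^A)$. If the analyst always chooses an index that attains $\tau$, each singleton $I$ contributes exactly $a_I\tau$.

We have $\sum_Ia_I|I|=\alpha$ and $\sum_{|I|=1}a_I\ge\alpha(1-\alpha)$. With the known constant $\delta^0=\sum_I[a_I-e^\eps b_I]^+$, it follows that
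\[
\alpha(1-\alpha)\tau\le\delta_k(\eps;\cF)-\delta^0\le\alpha\tau .
\]
The two hypotheses of Lemma~\ref{lem:test} therefore separate $\delta_k$ by at least $\alpha\kappa\eta/2$. Thresholding an estimator at the midpoint and using Markov's inequality gives $\cR\ge(\alpha\kappa\eta)^2/64$. Finally, $1/N\ge\frac k2(1/m+e^\eps/n)$. \qed

\subsubsection{Proof of Lemma~\ref{lem:test}}

Larger samples can be thinned, so we may assume $N\ge C_2(x+\Psi(s,x))$ for a large universal $C_2$. Let $z=s/x$, and let $C_3$ be another large universal constant.

We use a standard planting bound. Suppose two laws satisfy
\begin{equation}\label{eq:chi}
1+\chi^2(F_1\|F_0)\le e^{x/100}.
\end{equation}
Under the null, draw $J$ independent observations from $F_0$. Under the alternative, draw one of them, at a uniformly random index, from $F_1$ instead. The $\chi^2$ divergence of the alternative from the null is
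\[
\chi^2(F_1\|F_0)/J\le\big((2J)^{1/100}-1\big)/J\le1/50 .
\]
So the errors of every test between them sum to at least $0.9$.

\medskip\noindent{\bf Case 1: $z\le C_3$.}
Here $x+\Psi(s,x)\lesssim x$. Put $\theta=\sqrt{x/(100N)}$. Obtain $W$ from $U$ by adding $\theta/s$ to $\lfloor s/2\rfloor$ entries and subtracting it from as many others. Let $F_0,F_1$ be the laws of the counts under $U$ and $W$. Then $1+\chi^2(F_1\|F_0)\le e^{N\theta^2}=e^{x/100}$, and $\TV(W,U)\ge\theta/3$. Take $\eta=\theta/6$.

\medskip\noindent{\bf Case 2: $z>C_3$.}
Put
\[
g=\frac1{4\sqrt{\ln z}},\qquad y_0=4\sqrt{N/s},\qquad\theta=\frac g{y_0}\asymp\sqrt{\frac{x+\Psi(s,x)}N}.
\]
The choice of $C_2$ makes $\theta$ as small as we wish.

\medskip\noindent\emph{The priors.}
Let $\omega(y)=(\sin(y/4)/(y/4))^8$. This is the characteristic function of a sum $V$ of eight independent uniform variables on $[-1/4,1/4]$, and $|V|\le2<\pi$. Uniformly for $|t|\le2$, the Abel sums of $\sum_{l\in\mathbb Z}(-1)^le^{{\rm i}lt}$ and $\sum_{l\in\mathbb Z}(-1)^l|l|e^{{\rm i}lt}$ are $0$ and $-1/(2\cos^2(t/2))$. Therefore
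\[
\sum_l(-1)^l\omega(l)=0,\qquad\sum_l(-1)^l|l|\,\omega(l)=-\E\frac1{2\cos^2(V/2)}<0 .
\]
Let $\pi_0$ be the law on $\mathbb Z$ proportional to $\omega$, and let $\pi_1(l)=(1-(-1)^l)\pi_0(l)$. By the first identity, $\pi_1$ is a probability law. By the second, the universal constants $e_b=\sum_l|l|\pi_b(l)$ satisfy $e_1>e_0>0$.

Under prior $b\in\{0,1\}$, draw $\xi_1,\dots,\xi_s$ independently from $\pi_b$, and replace by zero every value with $|\xi_i|>z^{1/5}$. A value is replaced with probability $O(z^{-7/5})$. Put $\lambda_i=(y_0+g\xi_i)^2$ and $W=\lambda/\sum_i\lambda_i$. Let $f_b$ be the marginal law of one count $\Poi(\lambda_i)$, and let $F_b=f_b^{\otimes s}$.

\medskip\noindent\emph{Closeness of the mixtures.}
For a sequence with $|\psi_r|\le1$, the entire function $\Phi(y)=\sum_{r\ge0}\psi_re^{-y^2}y^{2r}/r!$ satisfies
\[
|\Phi(y)|\le e^{|y|^2-{\rm Re}(y^2)}=e^{2({\rm Im}\,y)^2}.
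\]
Integrate $\pi\,\omega(y)\Phi(y_0+gy)/\sin(\pi y)$ around the strip $|{\rm Im}\,y|\le Y=4\ln z$. Vertical sides placed at half-integers contribute nothing in the limit. On the horizontal sides, $|\omega(y)|\lesssim e^{2Y}|y|^{-8}$ and $|\sin\pi y|\gtrsim e^{\pi Y}$. The residue theorem gives
\[
\Big|\sum_l(-1)^l\omega(l)\Phi(y_0+gl)\Big|\lesssim e^{(2-\pi)Y+2g^2Y^2}\le z^{-2}.
\]
Taking the supremum over $\psi$ and accounting for the replacement, we get $\|f_1-f_0\|_1\lesssim z^{-7/5}$. Since $f_1\le2f_0$, we have $\chi^2(f_1\|f_0)\le\|f_1-f_0\|_1$. Thus $1+\chi^2(F_1\|F_0)\le\exp(Cxz^{-2/5})$, and \eqref{eq:chi} holds for large $C_3$.

\medskip\noindent\emph{Separation.}
Fix a small universal $\iota>0$. Call a draw \emph{typical} if the averages of $\xi_i$, $|\xi_i|$ and $\xi_i^2$ are within $\iota$ of the corresponding means under $\pi_b$. The replacement changes these means by $o(1)$ as $z\to\infty$. By Hoeffding's inequality, for large $C_3$ a draw is atypical with probability at most
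\[
6\exp(-c\iota^2sz^{-4/5})=6\exp(-c\iota^2xz^{1/5})\le1/(200J).
\]
We have $\lambda_i/y_0^2=1+2\theta\xi_i+\theta^2\xi_i^2$, and $\pi_b$ is symmetric. For a typical draw, the average $\bar\lambda$ of the $\lambda_i$ is therefore $y_0^2(1+O(\theta\iota+\theta^2))$, and
\[
\TV(W,U)=\frac1{2s\bar\lambda}\sum_i|\lambda_i-\bar\lambda|=\theta\big(e_b+O(\iota+\theta)\big).
\]
Put $\eta=\theta(2e_0+e_1)/3$ and $1+\kappa=(e_0+2e_1)/(2e_0+e_1)$. For small $\iota$ and $\theta$, typical draws have $\TV(W,U)\le\eta$ under prior $0$ and $\TV(W,U)\ge(1+\kappa)\eta$ under prior $1$.

\medskip\noindent\emph{From counts to samples.}
A typical draw has $\sum_i\lambda_i\ge sy_0^2/2=8N$. List the observations behind the counts in random order. Given $\lambda$ and their number, they are i.i.d.\ from $W$. Keep the first $N'$ of them, where $N'\sim\Poi(N)$ is independent. This agrees with a genuine $\Poi(N)$ sample from $W$ unless there are fewer than $N'$ observations. Comparing both numbers with $4N$ by Lemma~\ref{lem:poi}, this has probability at most $4e^{-N/2}\le1/(200J)$.

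So under both the null and the alternative, with probability at least $0.99$ all $J$ draws are typical and all $J$ simulations succeed. A test contradicting the lemma would distinguish the null from the alternative with errors summing to less than $0.52$. This contradicts the planting bound. \qed

\subsection{Proof of Proposition~\ref{prop:lecamlb}}

The first claim follows from Lemma~\ref{lem:transfer} and Theorem~\ref{thm:lb} with $k=J=1$ and $\eps=0$.

For the second, let $\gamma\in\{0,1\}^{S-1}$ and put $v_j^\gamma=(100^j+(1+\gamma_j)10^j,\;100^j)$ for $j<S$. Choose $v_S^\gamma$ so that both totals equal $n$. Its coordinates are at least $n/2$, and its ratio is less than one.

Let $f_j(\lambda,\mu)=\lambda-(1+10^{-j})\mu$, and suppose $\gamma_j=0$ and $\gamma_j'=1$. Then $f_j(v_i^\gamma)\le0$ for $i\ge j$, and $f_j(v_i^\gamma)\le2\cdot10^i$ for $i<j$. So for every kernel $\Gamma$,
\[
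f_j\big((\Gamma v^\gamma)_j\big)\le\tfrac29\,10^j,\qquad\text{whereas}\qquad f_j\big(v_j^{\gamma'}\big)=10^j .
\]
These two vectors differ by at least $10^j/3$ in some coordinate, and the coordinates of $v_j^{\gamma'}$ are at most $1.2\cdot100^j$. Hence index $j$ contributes at least a constant to $h(\Gamma v^\gamma,v^{\gamma'})$. It follows that $\Delta(v^\gamma,v^{\gamma'})$ is at least a constant times the Hamming distance of $\gamma$ and $\gamma'$.

Neighboring $\gamma,\gamma'$ have $h(v^\gamma,v^{\gamma'})\le1$, so their Poisson observations have Hellinger affinity at least $e^{-1/2}$. Round any estimate to the nearest $v^\gamma$, which increases its loss by a factor of at most four. Assouad's lemma \cite[Theorem 2.12]{Tsy09} shows that the worst-case expected Hamming error is $\gtrsim S$. \qed

\section{Conclusion}

The privacy parameter of a $k$-fold adaptive composition can be estimated from single runs, and its sample complexity is of the order of $k$ times that of one run. The logarithmic saving found by Liu and Oh is kept in full. It comes from one estimated pair for each true pair, which serves for every $k$, every $\eps$ and every analyst.

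Some questions remain. When $\ln(m+n)>S^{0.99}$, Theorems~\ref{thm:ub} and~\ref{thm:lb} still hold, but they can differ by a factor $O(\ln\ln(m+n))$. Proposition~\ref{prop:lecamlb} shows that a better bound on $\Delta_{m,n}$ cannot close this gap for all sample sizes. Our estimator also uses the alphabet $[S]$, which the estimator of \cite{LO19} does not need. Its constants were chosen for the proofs, and we have not studied its numerical performance.

\end{document}
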